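# Sharp constants and a doubly exponential transition for the VC-dimension widths of $l_p^m$-balls in $l_q^m$, $p<q<\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $1\le p<q<\infty$. Maiorov and Ratsaby showed that, for $m\ge72n$, the best approximation of the unit ball of $l_p^m$ in $l_q^m$ by a set of VC-dimension, or pseudo-dimension, at most $n$ has order $n^{1/q-1/p}$. We find the asymptotically best constants in upper bounds valid for all $m$. Let $\sigma_n$ be the error of best $n$-term approximation of the $l_p$-ball in $l_q$. As $n\to\infty$, the VC-width is $(2^{-1/p}+o(1))\sigma_n$ if $\log_2\log_2m-n\to\infty$. A doubly exponential $m$ is necessary for this. The width is smaller by a constant factor if $\log_2\log_2m\le cn$, and it has a second asymptotic constant in the range $m\ge n^{q/p}$, $\log_2\log_2m=o(n)$. The pseudo-dimension width is $(1+o(1))\sigma_n$ as soon as $m/n\to\infty$. Its relative gain over $n$-term approximation has exact order $1/\ln(m/n)$ for $Cn\le m\le e^{cn}$.

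## 1. Introduction

Throughout, $1\le p<q<\infty$ are fixed, and $c,C$ are positive constants that depend only on $p,q$ and may change from line to line. We write $\log$ for $\log_2$, $[m]=\{1,\dots,m\}$, and $B_p^m$ for the unit ball of $l_p^m$. Put $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise, and apply this to vectors coordinatewise. The set of vectors with at most $n$ nonzero coordinates is $\Sigma_n$.

**Definition 1** (*VC-dimension*). A set $H\subset\mathbb R^m$ *shatters* $I\subset[m]$ if the vectors $\operatorname{sgn}h$, $h\in H$, show all $2^{|I|}$ patterns on $I$. The largest size of a shattered set is $VC(H)$.

**Definition 2** (*Pseudo-dimension*). The pseudo-dimension of $H$ is $\max_{y\in\mathbb R^m}VC(H+y)$.

These dimensions control how many samples are needed to learn a member of $H$. It is therefore natural to ask which sets of a given dimension approximate best. Maiorov and Ratsaby [6] proved that, for $m\ge72n$, the set $\Sigma_n$ approximates $B_p^m$ in $l_q^m$ optimally up to a constant factor, whichever of the two dimensions is used. Their estimates do not depend on $m$.

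We determine how far their upper bound can be improved as $n\to\infty$. At this precision the two dimensions behave differently, and $m$ matters. Take $p=1$, $q=2$, where the bounds of [6] are about $1/(136\sqrt n)$ and $1/\sqrt n$. For the pseudo-dimension the answer is asymptotically $1/(2\sqrt n)$ whenever $m/n\to\infty$. For the VC-dimension the supremum over $m$ is asymptotically $1/(4\sqrt n)$, and this value is not approached until $m$ is doubly exponential in $n$.

## 2. The $\rho_n$ widths and $n$-term approximation

The widths defined below were estimated for Sobolev classes in [7]. Malykhin [8] compared them, in the uniform norm, with widths defined through inscribed cubes. We know of no earlier asymptotically exact value for $B_p^m$ with $p<q<\infty$.

For $n$-term approximation exact values are known from the work of Stepanets [13] and Gao [4]. The worst error over the unit ball of $l_p$, measured in $l_q$, is
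$$\sigma_n=\max_{N>n}\frac{(N-n)^{1/q}}{N^{1/p}}\sim\kappa\,n^{1/q-1/p},\qquad \kappa=\Big(\frac pq\Big)^{1/q}\Big(1-\frac pq\Big)^{1/p-1/q}.\tag{1}$$

Several of our tools come from elsewhere. The lower bound for the VC-dimension puts opposite signs on pairs of coordinates that are rarely separated. This device is due to Chazelle and Welzl [3] and to Matoušek, Welzl and Wernisch [9]. Its qualitative form is the bounded alternation property of model theory [12]. We combine it with the double sampling of Vapnik and Chervonenkis [15]. The matching upper bound uses forbidden words with long runs; Bukh and Ma [2] used long runs to keep common subsequences short.

For the pseudo-dimension, the closest combinatorial work is that of Peterzil and Steinmeyer [10]. They showed by Sauer's lemma that sets of a fixed size covering all $k$-subsets of a large ground set have VC-dimension at least $k$. Our construction uses partial Steiner systems with small independence number, as studied by Rödl and Šiňajová [11].

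**Definition 3** ($\rho_n$*-widths* [6]). Let
$$\rho^{VC}_{n,m}=\inf_H\ \sup_{x\in B_p^m}\ \inf_{h\in H}\|x-h\|_q,$$
where $H\subset\mathbb R^m$ ranges over the sets with $VC(H)\le n$. Define $\rho^P_{n,m}$ in the same way using the pseudo-dimension.

Since $\Sigma_n$ has pseudo-dimension at most $n$, we have $\rho^{VC}_{n,m}\le\rho^P_{n,m}\le\sigma_n$. Theorem 1 and Corollary 1 of [6] place both widths between $\frac1{16}(72n)^{1/q-1/p}$ and $n^{1/q-1/p}$ for $m\ge72n$.

## 3. Statement of results

**Theorem 1.** *For all $n\ge1$ and $m\ge2$,*
$$\rho^{VC}_{n,m}\ge\Big(1-\frac{C2^n}{\ln m}\Big)2^{-1/p}\sigma_n .$$
*Moreover, $\sup_m\rho^{VC}_{n,m}\le(2^{-1/p}+o(1))\sigma_n$ as $n\to\infty$. In particular, $\rho^{VC}_{n,m}/\sigma_n\to2^{-1/p}$ if $n\to\infty$ and $\log\log m-n\to\infty$.*

The next theorem shows that the double exponential is necessary.

**Theorem 2.**

(a) *For $n\ge C$ and $\log\log m\le cn$ we have $\rho^{VC}_{n,m}\le(1-c)2^{-1/p}\sigma_n$.*

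(b) *There is $\tau=\tau(p,q)\in(0,2^{-1/p})$ such that $\rho^{VC}_{n,m}/\sigma_n\to\tau$ whenever $n\to\infty$, $m\ge n^{q/p}$ and $\log\log m=o(n)$.*

(c) *Fix $0<\eta<1$. If $n\to\infty$ and $\log\log m\le(1-\eta)n$, then*
$$\rho^{VC}_{n,m}\le(1+o(1))\Big(\frac{48(q-p)}{\eta p}\Big)^{1/p-1/q}2^{-1/p}\sigma_n .$$

Thus, if $q-p<\eta p/48$, the constant of Theorem 1 is not yet reached at $m=2^{2^{(1-\eta)n}}$. In this sense the threshold $2^{2^n}$ is sharp as $q/p\to1$. We do not determine $\tau$, nor the exact location of the transition for fixed $p,q$.

**Theorem 3.** *For $n\ge1$ and $m\ge2n$,*
$$\rho^P_{n,m}\ge\Big(1-\frac C{\ln(m/n)}\Big)\sigma_n .$$
*For $Cn\le m\le e^{cn}$,*
$$\rho^P_{n,m}\le\Big(1-\frac c{\ln(m/n)}\Big)\sigma_n .$$

**Corollary 1.** *For every $n\ge1$, $\sup_m\rho^P_{n,m}=\sigma_n$. As $n\to\infty$, $\sup_m\rho^{VC}_{n,m}\sim2^{-1/p}\kappa\,n^{1/q-1/p}$.*

The corollary follows by letting $m\to\infty$ in Theorems 1 and 3.

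## 4. Proofs of the results

Put
$$s=p/q,\qquad\alpha=1/s-1,\qquad\gamma=1/(1-s).$$
A maximizer $N$ in (1) satisfies $N\le\gamma n+1$. Comparison with the choice $2n$ gives $N-n\ge cN$.

Coordinate $j$ of a vector $x$ has *sign* $e_j=\operatorname{sgn}x_j$, *weight* $w_j=|x_j|^q$ and *mass* $w_j^s=|x_j|^p$. The total mass is $S(x)$. The *rank* of a coordinate is its position in order of decreasing weight, with ties broken arbitrarily. If $S(x)\le1$, the coordinate of rank $j$ has mass at most $1/j$, and the coordinates of mass at most $t$ have total weight at most $t^\alpha$. By removing at most $J-1$ coordinates, we can cut any $x$ into at most $J$ intervals of mass at most $S(x)/J$.

A *class* is a nonempty set $\mathcal H\subset\{\pm1\}^m$. Define the *loss*
$$\ell(x,h)=\sum_{j:\,h_j\ne e_j}w_j,\qquad\ell(x,\mathcal H)=\min_{h\in\mathcal H}\ell(x,h).$$
Replacing a set by the union of the orthants it meets preserves its VC-dimension. Hence
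$$D(n,m):=(\rho^{VC}_{n,m})^q=\min_{VC(\mathcal H)\le n}\ \max_{x\in B_p^m}\ell(x,\mathcal H).$$
This quantity is nondecreasing in $m$. We use Sauer's lemma in the form that a class of VC-dimension at most $n$ has at most $(eM/n)^n$ patterns on $M\ge n$ coordinates.

### 4.1. Proof of Theorem 1

**Lemma 1.** *Let $\nu$ be a probability measure on a finite set, and let $\mathcal F$ be a family of sets of measure at most $\varepsilon\in(0,1)$. Suppose that $\mathcal F$ has at most $(2eM/n)^n$ traces on any $M\ge n$ points. Let $\xi_1,\dots,\xi_N$, $N\ge n$, be independent with law $\nu$. Then $T=\max_{A\in\mathcal F}|\{i:\xi_i\in A\}|$ satisfies*
$$\mathbb ET\le n+\frac{5N}{\ln(1/\varepsilon)}.$$

**Proof.** Extend the sample to $M=\lceil N/\varepsilon\rceil$ points. Given the first $N$ points, a set attaining $T$ contains at most $2N$ of the others with probability at least $1/2$. Therefore
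$$\mathbb E\,\varepsilon^{-T}\le2\,\mathbb E\sum_B\varepsilon^{-|B\cap[N]|},$$
where $B\subset[M]$ runs over the traces of size at most $3N$. By exchangeability, $[N]$ may be replaced by an independent uniform $N$-subset $I$ of $[M]$. Since $\mathbb P(|B\cap I|=t)\le\binom Nt(3\varepsilon)^t$, each $B$ contributes at most $4^N$. Thus
$$\mathbb E\,\varepsilon^{-T}\le2\cdot4^N\Big(\frac{4eN}{n\varepsilon}\Big)^n\le e^{5N}\varepsilon^{-n}.$$
Jensen's inequality completes the proof. $\square$

**Proof of Theorem 1** (*Lower bound*). We may assume $\ln m\ge C2^n$. Let $VC(\mathcal H)\le n$, and put $d=2^{n+1}$, $\varepsilon=m^{-1/(4d)}$ and $g=\lfloor\sqrt m\rfloor$.

By Assouad [1], the coordinates, viewed as functions on $\mathcal H$, have VC-dimension less than $d$. Haussler's packing bound [5] says that a family of VC-dimension at most $d$ has at most $e(d+1)(2e/\varepsilon)^d$ members that pairwise disagree with probability at least $\varepsilon$, under any probability measure. Here this number is at most $41^dm^{1/4}<g$.

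Take $g$ disjoint groups of $g$ coordinates. Say that $h$ *separates* $\{i,j\}$ if $h_i\ne h_j$. For every measure on $\mathcal H$, each group contains a pair separated with probability at most $\varepsilon$. By the minimax theorem, each group has a distribution on its pairs under which every $h\in\mathcal H$ separates with probability at most $\varepsilon$. Let $\nu$ be the average of these $g$ distributions.

Let $N$ attain (1), and draw $N$ pairs from $\nu$. By Sauer's lemma, Lemma 1 applies to the sets of separated pairs. The number $N'$ of groups hit has mean at least $N-N^2/g$. So some outcome satisfies
$$N'-T\ge N-n-CN2^n/\ln m .$$
Keep one sampled pair from each group hit. Give its coordinates the values $(2N)^{-1/p}$ and $-(2N)^{-1/p}$, and set all other coordinates to zero. The resulting $x$ lies in $B_p^m$, and every $h$ errs on each kept pair that it does not separate. Hence
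$$\ell(x,\mathcal H)\ge(N'-T)(2N)^{-1/s}\ge(1-C2^n/\ln m)\,2^{-1/s}\sigma_n^q.\qquad\square$$

For the upper bound we use concatenation. The class $\mathcal H_1*\dots*\mathcal H_J$ consists of the vectors $h$ for which $[m]$ splits into consecutive, possibly empty, intervals $I_1,\dots,I_J$ with $h$ agreeing on $I_i$ with a member of $\mathcal H_i$.

**Lemma 2.** $VC(\mathcal H_1*\dots*\mathcal H_J)+1\le\sum_i(VC(\mathcal H_i)+1)$.

**Proof.** Split any $\sum_i(VC(\mathcal H_i)+1)$ coordinates into consecutive groups of sizes $VC(\mathcal H_i)+1$. On group $i$ put a pattern missed by $\mathcal H_i$. For any choice of intervals, take the first $i$ such that group $i$ ends in $I_1\cup\dots\cup I_i$. This group lies inside $I_i$, so the combined pattern does not occur. $\square$

For $t\ge0$ define
$$\psi(t)=\max_{|v|\le1}\,(1+v)\min(t,\,1-\gamma v).$$
If $1-\gamma v>0$, then
$$\min(t,1-\gamma v)\le t^s(1-\gamma v)^{1-s}\le t^s(1-v).$$
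Hence $0\le\psi(t)\le t^s$, and for $t>0$ the equality $\psi(t)=t^s$ holds only at $t=1$. Also $\psi$ is continuous and $\psi(t)\le2\min(t,1+\gamma)$. Therefore $\psi(t)/t^s$ is bounded away from $1$ outside any neighbourhood of $t=1$.

For $t>0$ put
$$\Phi(x,t)=\sup_{\lambda>0}\lambda\Big(\frac12\sum_j\psi(w_j/\lambda)-t\Big),\qquad\Phi(t)=\max_{\lambda>0}\Big(\frac{\lambda^{1-s}}2-\lambda t\Big)=2^{-1/s}\kappa^qt^{-\alpha}.$$
Then
$$0\le\Phi(x,t)\le S(x)^{1/s}\Phi(t),\qquad\Phi(n)\sim2^{-1/s}\sigma_n^q.\tag{2}$$

**Lemma 3.** *Let $0<\varepsilon<1$ and $n\ge n_0(\varepsilon,p,q)$. For every $m$ there is a class $\mathcal W_n$ with $VC(\mathcal W_n)<n$ such that*
$$\ell(x,\mathcal W_n)\le\Phi(x,(1-\varepsilon)n)+\varepsilon n^{-\alpha}\qquad\text{for all }x\in B_p^m .$$

**Proof.** Put $\delta=\varepsilon/6$ and $n'=(1-5\delta)n$, and fix a rational $\theta\in(0,\delta/\gamma]$. Let $\omega_1,\omega_2,\dots$ be the Markov chain on $\{\pm1\}$ that starts uniformly and changes sign with probability $\theta$ at each step. Fix $x\in B_p^m$.

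*Step 1: a random approximation.* We read the coordinates of $x$ in order, keeping a pointer into $\omega$ that starts at $\omega_1$. Let $\chi_j$ be the letter under the pointer when coordinate $j$ is read. Given deterministic numbers $a_j\in[0,1]$, we proceed as follows.

- If $\chi_j\ne e_j$, output $h_j=e_j$ and leave the pointer in place.
- If $\chi_j=e_j$, then with probability $a_j$ output $e_j$ and move the pointer one place. Otherwise output $-e_j$ and leave it in place.

The pointer moves exactly when $h_j=\chi_j$. It therefore follows the greedy embedding of $\omega$ into $h$ as a subsequence.

Write $u_j=\mathbb E\chi_j$, $v_j=e_ju_j$ and $\pi_j=\mathbb P(\chi_j=e_j)=(1+v_j)/2$. Each move flips the letter with probability $\theta$, independently of the past. Thus $u_1=0$ and
$$u_{j+1}=u_j-2\theta a_j\pi_je_j=(1-\theta a_j)u_j-\theta a_je_j.\tag{3}$$
The expected number of moves and the expected loss are
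$$P=\sum_ja_j\pi_j,\qquad E=\sum_j(1-a_j)\pi_jw_j .$$
By (3), $u_{j+1}^2-u_j^2=-4\theta a_j\pi_jv_j+4\theta^2a_j^2\pi_j^2$. Summing over $j$ gives
$$\sum_ja_j\pi_jv_j\le\theta P.\tag{4}$$

For $\lambda,\zeta>0$ choose the $a_j$ recursively. Put $T_j=\lambda(1-\gamma v_j)$, and let $a_j$ be $(w_j-T_j)/\zeta$ truncated to $[0,1]$. Then
$$a_jT_j+(1-a_j)w_j\le\min(w_j,T_j)+\zeta.$$
Multiply by $\pi_j$, sum, and use (4):
$$E+\lambda(1-\delta)P\le\frac\lambda2\sum_j\psi(w_j/\lambda)+m\zeta\le\frac{\lambda^{1-s}}2+m\zeta.\tag{5}$$
Now $P$ is continuous in $\lambda$, and by (5) it tends to $0$ as $\lambda\to\infty$. If $P=n'$ for some $\lambda$, take that $\lambda$. Otherwise $P<n'$ for all $\lambda$, and we take $\lambda$ so small that $E\le2m\zeta$. With $\zeta$ small enough, in both cases
$$P\le n',\qquad E\le\Phi(x,(1-\varepsilon)n)+\tfrac12\varepsilon n^{-\alpha}.\tag{6}$$

Let $\xi_j$ indicate a move at coordinate $j$. Conditionally on $\xi_i=1$, the means of $\chi_j$ for $j>i$ obey the affine recursion in (3). Hence
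$$\mathbb P(\xi_j=1\mid\xi_i=1)-\mathbb P(\xi_j=1)\le a_j\prod_{i<k<j}(1-\theta a_k).$$
The sum of the right side over $j>i$ telescopes to at most $1/\theta$. So the number $Z$ of moves in any interval satisfies
$$\operatorname{Var}Z\le(1+2/\theta)\,\mathbb EZ.\tag{7}$$

*Step 2: words of bounded length.* Call a coordinate *protected* if its mass exceeds $1/(\delta n)$. There are at most $\delta n$ such coordinates, and the others have total weight at most $(\delta n)^{-\alpha}$. Give coordinate $j$ the load $a_j\pi_j$, increased by $1$ if it is protected.

For a large integer $b$, cut $[m]$ greedily into intervals of load at most $b$, called *cells*. All but the last have load above $b-2$, so their number satisfies
$$J\le\frac{(1-4\delta)n}{b-2}+1.$$
Put $B=\lceil(1+2\delta)b\rceil$. Let $\mathcal A(\omega)$ be the class of vectors that do not contain $\omega_1\dots\omega_B$ as a subsequence. It misses this pattern on every $B$ coordinates, so $VC(\mathcal A(\omega))<B$.

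Consider a cell $I$ with first coordinate $j$. Let $x_I$ equal $x$ on $I$ and zero elsewhere. Let $E_I$ be the contribution of $I$ to $E$, and let $U_I$ be its unprotected weight.

Draw a sign of mean $u_j$ independently of $\omega$. Start the pointer at the first position $t_0$ where $\omega$ has this sign, and run Step 1 on $I$ with the same numbers $a_i$. By the strong Markov property, the moves and outputs on $I$ have their original law.

If $t_0\le\delta b$ and $Z\le(1+\delta)b$, the pointer never passes position $B$. The output then extends to a member of $\mathcal A(\omega)$: outside $I$, use the sign opposite to the letter under the pointer. The tail of $t_0$ is geometric, so by (7) and Chebyshev's inequality this event fails with probability at most some $\beta(b,\delta,\theta)$ that tends to $0$ as $b\to\infty$.

If it fails, restart at $\omega_1$, with $a_i=1$ on protected coordinates and $a_i=0$ on the others. This makes at most $b<B$ moves and loses at most $U_I$. Hence
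$$\mathbb E\,\ell(x_I,\mathcal A(\omega))\le E_I+\beta U_I.\tag{8}$$
Fix $b$ so large that $\beta\delta^{-\alpha}\le\varepsilon/2$ and $(1-4\delta)/(b-2)<1/B$.

*Step 3: removing the randomness.* Since $\theta$ is rational, the law of $\omega_1\dots\omega_B$ is uniform on a finite list $\omega^{(1)},\dots,\omega^{(Q)}$ with repetitions. The list does not depend on $x,n,m$. Extend it periodically, and put
$$\mathcal W_n=\mathcal A(\omega^{(1)})*\dots*\mathcal A(\omega^{(\lfloor n/B\rfloor)}).$$
By Lemma 2, $VC(\mathcal W_n)<n$.

For large $n$ we have $J+Q\le\lfloor n/B\rfloor$. For each $0\le t<Q$ we may therefore approximate the $i$th cell from the $(i+t)$th factor. As $t$ varies, each cell meets every word of the list once. By (8), the average over $t$ of the total loss is at most $E+\beta(\delta n)^{-\alpha}$. Some $t$ does at least this well, and (6) proves the lemma. $\square$

**Proof of Theorem 1** (*Upper bound*). By Lemma 3 and (2), for large $n$ and all $m$ we have $D(n,m)\le\Phi((1-\varepsilon)n)+\varepsilon n^{-\alpha}$. Since $\varepsilon$ is arbitrary, the result follows. $\square$

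### 4.2. Proof of Theorem 2

Part (a) rests on the fact that only nearly flat vectors are extremal in Lemma 3. Put $N=2\gamma n$ and $\lambda=N^{-1/s}$. This $\lambda$ attains $\Phi(n)$, and
$$\Phi(n)=s\lambda N/2,\qquad\alpha\Phi(n)/n=\lambda.\tag{9}$$
Call coordinate $j$ *regular* if $e^{-0.01}\le w_j/\lambda\le e^{0.01}$.

**Lemma 4.** *If $S(y)\le\frac12$ and the regular coordinates of $y$ have mass $\frac12-\mu$, then $\Phi(y,n/2)\le(\frac12-c\mu)\Phi(n)$.*

**Proof.** Evaluate the expression defining $\Phi(y,n/2)$ at $t\lambda$. Since $\psi(z)\le z^s$, it is at most $\frac12\Phi(n)f(t)$, where
$$f(t)=\frac{t^{1-s}-(1-s)t}{s}\le1.$$
If $|\ln t|\ge0.005$, then $f(t)\le1-c$, which suffices. Otherwise every irregular coordinate satisfies $\psi(w_j/(t\lambda))\le(1-c)(w_j/(t\lambda))^s$. The irregular mass is at most $\mu$, so the mass bound $\frac12$ may be replaced by $\frac12-c\mu$. This lowers the estimate by $c\mu(t\lambda)^{1-s}/2$, which is at least a constant times $\mu\Phi(n)$. $\square$

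**Proof of (a).** Let $\eta>0$ be a small constant, let $n$ be large in terms of $\eta$, and assume $\log\log m\le0.001\eta N$. Put $k=\lfloor0.01\eta N\rfloor$ and $N_1=\lceil1.02\eta N\rceil$. We first find a class $\mathcal G$ with $|\mathcal G|\le2^k$ and the following property.

> Given disjoint $R,Y\subset[m]$ with $|R|\le N_1$ and $|Y|\le0.0005\eta N$, and given signs on $R\cup Y$, some member of $\mathcal G$ has no errors on $Y$ and at most $0.45N_1$ errors on $R$.

The binary entropy of $0.45$ exceeds $1-0.0073$. So a uniform random vector meets one such requirement with probability at least $2^{-0.008\eta N}$. There are at most $(4m+1)^N$ requirements. Hence $2^k$ independent vectors miss one of them with probability at most
$$(4m+1)^N\exp(-2^{0.002\eta N-1})<1,$$
and $\mathcal G$ exists.

Put $n_1=\lfloor(n-k)/2\rfloor$, apply Lemma 3 with $\varepsilon=\eta^2$, and let
$$\mathcal H=\mathcal W_{n_1}*\mathcal G*\mathcal W_{n_1}.$$
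By Lemma 2, $VC(\mathcal H)\le n$. Let $x\in B_p^m$ have regular mass $1-\mu$, and let $A$ be a large constant.

*Case 1: $\mu\ge A\eta$.* Remove at most one coordinate, which $\mathcal G$ fits exactly, to leave two intervals of mass at most $\frac12$. In the supremum defining $\Phi(y,t)$, with $S(y)\le1$ and $t\ge n/4$, only values of the variable up to $C\lambda$ give a positive expression. Thus replacing $(1-\eta^2)n_1$ by $n/2$ changes $\Phi(y,\cdot)$ by at most $C\eta\Phi(n)$. Lemmas 3 and 4 now give
$$\ell(x,\mathcal H)\le(1-c\mu+C\eta)\Phi(n).$$
Fix $A$, independently of $\eta$, so that this is at most $(1-\eta)\Phi(n)$.

*Case 2: $\mu<A\eta$.* Lay the coordinates in order along $[0,1]$, starting at $0$, as segments whose lengths are their masses. Consider $\lfloor\eta^{-1/3}\rfloor$ consecutive intervals of length $\eta$ starting at $\frac12$. In one of them, say $[t,t+\eta]$, the irregular coordinates that it contains have mass at most $2A\eta^{4/3}$. Note that $0\le t-\frac12\le\eta^{2/3}$.

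Use $\mathcal G$ on the coordinates contained in this interval and on the at most two that cross its endpoints. Let $R$ consist of the contained regular coordinates. Let $Y$ consist of the crossing coordinates and the contained irregular ones with $w_j>\lambda$. Then $|R|\le N_1$ and $|Y|\le2A\eta^{4/3}N+2$, which is allowed for small $\eta$. The remaining contained coordinates have total weight at most $2A\eta^{4/3}\lambda N$. So the loss on this part is at most
$$(0.47\eta+O(\eta^{4/3}))\lambda N.$$

The two outer parts have masses at most $t$ and $1-t-\eta$. By Lemma 3, (2) and Taylor's formula, their total loss is at most
$$\big(t^{1/s}+(1-t-\eta)^{1/s}\big)\Phi((1-\eta^2)n_1)+2\eta^2n_1^{-\alpha}=\Phi(n)\Big(1-\frac\eta s+\frac{\alpha k}n+O(\eta^{4/3})\Big).$$
By (9),
$$\ell(x,\mathcal H)\le\Phi(n)+\big((-0.5+0.01+0.47)\eta+O(\eta^{4/3})\big)\lambda N .$$
For a small fixed $\eta$, both cases give $\ell(x,\mathcal H)\le(1-c)\Phi(n)$. $\square$

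For (b) and (c) we discretize the ball. Keep the $n^2$ largest coordinates of $x\in B_p^m$, and round their weights down to multiples of $n^{-2-2\alpha}$. This changes every loss by at most $2n^{-2\alpha}=o(n^{-\alpha})$. The resulting vectors form a set $X\subset B_p^m$ with
$$\ln|X|\le Cn^2\ln(2mn).\tag{10}$$

**Proof of (b).** Let $A=\liminf_{b\to\infty}b^\alpha D(b,\lceil b^{1/s}\rceil)$. The lower bound of [6] and part (a) give $0<A<2^{-1/s}\kappa^q$. By monotonicity in $m$, it suffices to prove $\limsup n^\alpha D(n,m)\le A$ when $\log\log m=o(n)$. Then $\tau=A^{1/q}/\kappa$.

Fix $0<\varepsilon<1$. We choose large integers $b,K,u$ in this order, independently of $n,m$.

*Step 1: hashing.* Choose $b\ge3/\varepsilon$ and a class $\mathcal H_0$ on $m_0=\lceil b^{1/s}\rceil$ coordinates, with $VC(\mathcal H_0)\le b$ and worst loss at most $(A+\varepsilon)b^{-\alpha}$. For a uniform random map $f:[m]\to[m_0]$, let $\mathcal H_f=\{h\circ f:h\in\mathcal H_0\}$. Then $VC(\mathcal H_f)\le b$.

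Given $x\in B_p^m$, count as lost each coordinate that has the same image as one of smaller rank. The expected weight of these coordinates is at most
$$\max_jj^{-\alpha}\min(1,j/m_0)\le m_0^{-\min(1,\alpha)}\le\varepsilon b^{-\alpha}$$
if $b$ is large. On the other coordinates $f$ is injective. By homogeneity, for every $x$,
$$\mathbb E\,\ell(x,\mathcal H_f)\le(A+2\varepsilon)b^{-\alpha}S(x)^{1+\alpha}.$$

*Step 2: allowing exceptions.* Let $\mathcal C$ consist of the two constant vectors, and put $J=\lceil u/\varepsilon\rceil$. Let $\mathcal H_f'$ be the concatenation of $J+u$ copies of $\mathcal H_f*\mathcal C$. Its VC-dimension is less than
$$B:=(J+u)(b+3)\le(1+\varepsilon)^2Jb.$$
Suppose that at most $u$ coordinates of $x$ are marked and the others have mass $S'$. Use $\mathcal C$ to fit the marked coordinates and at most $J-1$ more, leaving intervals of mass at most $S'/J$. Step 1 gives
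$$\mathbb E\,\ell(x,\mathcal H_f')\le(A+2\varepsilon)(Jb)^{-\alpha}(S')^{1+\alpha}.\tag{11}$$

*Step 3: a product.* Colour $[m]$ uniformly at random, independently of $f$, with $L=\lfloor n/((1+\varepsilon)B)\rfloor$ colours. Let $\mathcal H''$ consist of the vectors that agree on each colour with some member of $\mathcal H_f'$.

For $x\in B_p^m$, call the coordinates of rank at most $KL$ *large*. In each colour mark the $u$ large coordinates of smallest rank, or all of them if there are fewer. Count the other large ones as lost. Their expected weight is at most
$$\sum_{j\le KL}j^{-1-\alpha}\frac{(j/L)^u}{u!}\le\frac{K^{u-\alpha}}{u!}L^{-\alpha}\le\varepsilon(LJb)^{-\alpha}$$
once $u$ is large in terms of $\varepsilon,b,K$.

Let $S'$ be the mass of the coordinates in a given colour that are not large. Then $Y=LS'$ is a sum of independent variables in $[0,1/K]$ with $\mathbb EY\le1$. Expanding one factor gives $\mathbb EY^k\le\mathbb E(Y+1/K)^{k-1}$. By induction, $\mathbb EY^k\le(1+k/K)^k$ for integers $k\ge1$. Thus $\mathbb EY^{1+\alpha}\le1+\varepsilon$ for large $K$. Summing (11) over the colours, we get for large $n$
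$$\mathbb E\,\ell(x,\mathcal H'')\le(A+C\varepsilon)n^{-\alpha}.\tag{12}$$

*Step 4: a union.* Any $n$ coordinates contain at least $n/B-L\ge\varepsilon L$ disjoint monochromatic sets of size $B$. The class $\mathcal H''$ misses a pattern on each. So it shows at most a fraction $(1-2^{-B})^{\varepsilon L}\le e^{-2\beta n}$ of the patterns on these coordinates, where $\beta>0$ is independent of $n,m$.

The union of $\lfloor e^{\beta n}\rfloor$ independent copies of $\mathcal H''$ therefore has VC-dimension less than $n$. By (12) and Markov's inequality, each copy has loss at most $(1+\varepsilon)(A+C\varepsilon)n^{-\alpha}$ on a given $x\in X$ with probability at least $\varepsilon/2$. By (10), $\ln|X|=e^{o(n)}$, so some union achieves this for all $x\in X$. Since $\varepsilon$ is arbitrary, (b) follows. $\square$

**Proof of (c).** Let $g$ be a uniform random sign vector, and let $w$ be the weight vector of some $y$ with $S(y)\le1$. Szarek's inequality [14] states that $\mathbb E|\sum_jg_jw_j|\ge\|w\|_2/\sqrt2$. Hölder's inequality gives $\|w\|_1\le\|w\|_2^{2\alpha/(1+2\alpha)}$. Hence
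$$\mathbb E\,\ell(y,\{g,-g\})\le\frac12\max_{z\ge0}\Big(z^{2\alpha/(1+2\alpha)}-\frac z{\sqrt2}\Big)=\frac{(8\alpha^2)^\alpha}{2(1+2\alpha)^{1+2\alpha}}\le(16\alpha)^\alpha\Phi(1),$$
because $\Phi(1)=\frac12(\alpha/2)^\alpha(1+\alpha)^{-1-\alpha}$.

Put $r=\lceil\eta n/3\rceil$. Cut $x\in X$ into at most $r-1$ single coordinates and at most $r$ intervals of mass at most $1/r$. Choose the better of $g,-g$ on each part. By homogeneity, the mean total loss is at most $(16\alpha)^\alpha\Phi(r)\le(48\alpha/\eta)^\alpha\Phi(n)$.

The law of $g$ is invariant under sign changes of these fewer than $2r$ parts. Together with Markov's inequality, this shows that
$$\ell(x,g)\le(1+1/n)(48\alpha/\eta)^\alpha\Phi(n)$$
with probability at least $4^{-r}/(n+1)$. By (10), $2^n4^{-r}/(n+1)>\ln|X|$ for large $n$. So some class of at most $2^n$ vectors achieves this loss on all of $X$. Its VC-dimension is at most $n$. Taking $q$th roots proves (c). $\square$

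### 4.3. Proof of Theorem 3

Put $L=\ln(m/n)$. In both parts we may assume that $L$ exceeds a large constant.

**Proof of Theorem 3** (*Lower bound*). Let $H$ have pseudo-dimension at most $n$. Let $N$ attain (1), and put $a=N^{-1/p}$. Draw $N$ independent uniform elements of $[m]$, let $I$ be the set drawn, and put $x=a\mathbf 1_I\in B_p^m$.

Let $y_0=(n/m)^{1/(2q)}$. For $y_0\le y\le1$, let $\mathcal F_y$ consist of those level sets $\{i:h_i>ya\}$, $h\in H$, that have at most $2Ny_0^{-q}$ elements. This family has VC-dimension at most $n$, and its members have density at most $C(n/m)^{1/2}$. Let $T_y$ be the largest size of the intersection of $I$ with a member, or $0$ if the family is empty. Lemma 1 gives $\mathbb ET_y\le n+CN/L$.

For every $h\in H$,
$$a^{-q}\|x-h\|_q^q\ge\int_{y_0}^1q(1-y)^{q-1}(|I|-T_y)\,dy.\tag{13}$$
This is trivial if the left side exceeds $N$. Otherwise each level set of $h$ has at most $Ny^{-q}$ elements outside $I$, so it belongs to $\mathcal F_y$. Then at least $|I|-T_y$ coordinates in $I$ satisfy $h_i\le ya$, and integration gives (13).

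The mean of the right side of (13) is at least
$$(1-y_0)^q\big(N-N^2/m-n-CN/L\big)\ge(1-C/L)(N-n).$$
Some $I$ attains at least this value, which proves the bound. $\square$

For the upper bound put $M=\lfloor(1+\gamma)n/2\rfloor$. The hypothesis $Cn\le m\le e^{cn}$ forces $n$ to be large.

**Lemma 5.** *There is $c_0>0$ with the following property. If $Cn\le m\le e^n$ and $d$ is an integer with $1\le d\le c_0n/L$, then a set of $2m$ points has a family $\mathcal T$ of $(n+d)$-subsets such that any two share fewer than $n-d$ points, and every $M$-subset contains a member of $\mathcal T$.*

**Proof.** Call two $(n+d)$-sets neighbours if they share at least $n-d$ points. Each has at most $\Delta=\binom{n+d}{2d}\binom{2m}{2d}$ neighbours, including itself, and
$$\ln\Delta\le2d\big(L+2\ln(en/d)\big).$$
For small $c_0$ we have $\binom M{n+d}\ge e^{c_1n}$, where $c_1>0$ depends only on $p,q$. Decreasing $c_0$, we get $\Delta^3\le e^{c_1n/2}$.

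Select each $(n+d)$-set independently with probability $1/(2\Delta)$. Keep those that have no other selected neighbour. Within any $M$-set, a greedy choice finds at least $e^{c_1n}/\Delta^2$ candidates with disjoint neighbourhoods. These are kept independently, each with probability at least $1/(4\Delta)$. So the probability that some $M$-set contains no kept set is at most $(2m)^M\exp(-e^{c_1n/2}/4)<1$. $\square$

**Proof of Theorem 3** (*Upper bound*). Let $A\ge12$ be a large integer, chosen below. Put $r=\lfloor c_0n/(AL)\rfloor$ and $d=Ar$. With suitable constants in the hypothesis, $r\ge c_0n/(2AL)$, $r\ge1$, and $r/n$ is small.

Apply Lemma 5 to $[m]\times\{\pm1\}$. Discard the members that contain both $(i,1)$ and $(i,-1)$ for some $i$, and view the others as vectors in $\{0,\pm1\}^m$. Define
$$H=\Sigma_{n-10r}\ \cup\ \{aT+v:\ T\in\mathcal T,\ a\ge0,\ v\in\Sigma_r\}.$$

*The pseudo-dimension is at most $n$.* Suppose that $H+y$ shatters $I$, where $|I|=n+1$. The condition $\operatorname{sgn}(h_i+y_i)\ne\operatorname{sgn}y_i$ forces $h_i$ to be nonzero, with a sign $e_i$ determined by $y_i$. Fix $J\subset I$ of size $10r$, and consider the $2^{10r}$ patterns that satisfy this condition throughout $I\setminus J$.

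None of them is realized by $\Sigma_{n-10r}$. If $aT+v$ realizes one, then $T$ contains all but at most $r$ of the points $(i,e_i)$, $i\in I\setminus J$. Two such sets $T$ share at least $n+1-12r>n-d$ points, so they coincide.

For this single $T$, the vectors $aT+y$, $a\ge0$, show at most $10r+1$ patterns on $J$, and $v$ changes at most $r$ signs. The number of patterns is therefore at most $(10r+1)(10e)^r<2^{10r}$, a contradiction.

*The error.* Let $x\in B_p^m$ have masses $z_1\ge z_2\ge\dots$, listed by rank, and put $z_{m+1}=0$. The numbers $\beta_k=k(z_k-z_{k+1})$ are nonnegative with sum at most $1$, and $z_j=\sum_{k\ge j}\beta_k/k$. By convexity,
$$F:=\sum_{j>n}z_j^{1/s}\le\sum_k\beta_k(k-n)_+k^{-1/s}\le\sigma_n^q\Big(1-c\sum_{k<M}\beta_k\Big).\tag{14}$$
The last step holds because $(k-n)k^{-1/s}$ increases on $[n,\gamma n]$ and $M/n$ is bounded away from $\gamma$.

Put $U=rn^{-1/s}$. Approximation from $\Sigma_{n-10r}$ has $q$th power error at most $F+C_1U$. If this is at most $\sigma_n^q-U$, we use it. Otherwise $F\ge\sigma_n^q-CU$, and (14) gives
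$$\sum_{j\le M}(z_j-z_M)=\sum_{k<M}\beta_k\le Cr/n.\tag{15}$$
In particular, $z_j-z_M\le Cr/(nj)$ for $j\le M$. Since $\sigma_n^q/2\le F\le z_{n+1}^\alpha$ and $r/n$ is small, it follows that
$$c/n\le z_M\le z_j\le C/n\qquad(r<j\le M).$$
Set $a=z_M^{1/p}$. The mean value theorem and (15) give
$$\sum_{r<j\le M}(z_j^{1/s}-a^q)\le CU.$$

Choose $T\in\mathcal T$ within the $M$ largest coordinates of $x$, taken with their signs. Choose $v\in\Sigma_r$ so that $aT+v$ agrees with $x$ on its $r$ largest coordinates. Since $(t-a)^q\le t^q-a^q$ for $t\ge a$,
$$\|x-aT-v\|_q^q\le\sum_{j>M}z_j^{1/s}+(M-n-d)a^q+CU\le F-da^q+CU.$$
Here $da^q\ge cAU$, and the constants do not depend on $A$. For large $A$, the right side is at most $\sigma_n^q-U$.

In both cases the $q$th power error is at most $\sigma_n^q-U\le(1-c/L)\sigma_n^q$. This proves the theorem. $\square$
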